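# Training Dynamics of Deep Transformers on Regular Languages: Gradient Descent Finds the Minimal Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

Much is known about which formal languages transformers can express, but training guarantees cover individual languages or rely on intermediate supervision. We determine exactly which languages gradient descent learns in a deep, simplified softmax transformer with a distance bias and symbol-dependent value maps. Training is full-batch gradient descent on accept/reject labels. All trainable weights start at zero and are updated at every step, with constant step sizes. For every regular language, the dynamics build the minimal automaton at a rate of one layer per two steps. The values of a layer first assign one head to each Myhill–Nerode class, and its attention then learns to skip self-loops. It follows that a model of fixed size can be trained to recognize a language up to any prescribed length if and only if the language is $\mathcal R$-trivial. The numbers of samples and steps do not depend on that length. They are polynomial for all subsequence languages, and for a family on which both lazy training and statistical query learning from fixed-length words need exponential resources.

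## 1 Introduction

*Which formal languages can a transformer learn by gradient descent? What does it build while learning them?*

For expressivity, the first question has exact answers. Masked hard-attention transformers recognize the star-free languages (Yang, Chiang and Angluin, 2024). Fixed-precision softmax transformers with strict masking and no positional encoding recognize the $\mathcal R$-trivial languages (Li and Cotterell, 2025). These results show that suitable weights exist, but not that training finds them.

Han and Ghoshdastidar (2026) analyze training on words of unbounded length. They prove that one attention head learns the occurrence language $\Sigma^*s\Sigma^*$ under a three-phase plan in which the output layer moves before the attention. They pose the characterization of learnable languages as an open problem. The main obstacle is hidden state. A general language has many states with the same label, and training must discover which prefixes lead to the same state.

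**Contributions.** We solve this problem for a deep extension of their model, trained jointly by gradient descent (GD).

*GD finds the minimal automaton.* For every regular language, GD on a depth-$D$ model assigns one head to each state and writes the transition function into the value maps (Theorem 1). The trained model is correct on every word with fewer than $D$ state changes, up to a prescribed length $N$. Training uses one fixed sample whose size does not depend on $N$. It uses no curriculum, intermediate labels, layer freezing or rounding.

*Attention lags in every layer.* Although all weights are updated together, the values of layer $\ell$ are learned at step $2\ell-1$ and its attention at step $2\ell$. The order that Han and Ghoshdastidar impose by a schedule arises here from the dynamics.

*A characterization.* At fixed size, the learnable languages and the expressible languages coincide. They are exactly the $\mathcal R$-trivial ones (Corollary 1).

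*Polynomial guarantees and exponential separations.* All languages $\Sigma^*a_1\Sigma^*\cdots a_k\Sigma^*$ are learned in time polynomial in $k$ and $|\Sigma|$ (Corollary 2). The same holds for a family that is exponentially hard for fixed features, and for statistical queries on long words of a fixed length (Propositions 2 and 3).

**Relation to prior work.** Training analyses exist for word co-occurrence (Yang, Kailkhura, Wang and Liang, 2024) and for the even-pairs language (Huang, Liang and Yang, 2025). Parity and state tracking are provably learned with chain-of-thought supervision (Kim and Suzuki, 2025; Huang, Wen et al., 2025). Wang et al. (2025) train a deep transformer on a composition task from easy-to-hard data. We borrow their use of large steps that saturate one layer after another. Yang et al. (2026) study length generalization on regular languages algebraically, without analyzing GD. To our knowledge, no earlier result characterizes the languages that a deep attention model learns by GD from accept/reject labels.

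Identifying states by statistics of their continuations is a classical method (Trakhtenbrot and Barzdin, 1973; Freund et al., 1997; Clark and Thollard, 2004). Our distinguishability parameter comes from that literature. Dedicated algorithms learn subsequence languages (Angluin et al., 2013) and random automata (Cheng, 2026). Efficient learning algorithms can also be compiled into purpose-built networks trained by stochastic gradients (Abbe and Sandon, 2020). Our contribution is to prove that state merging results from ordinary gradient steps in a stack of identically initialized attention layers.

Symbol-dependent transition matrices go back to second-order recurrent networks (Giles et al., 1992), and Papazov et al. (2026) train softmax versions of them empirically. Van Rossem and Saxe (2025) describe state merging in recurrent networks through an approximate theory. Abbe et al. (2023) prove a benefit of easy inputs for learning parities, which is the role that short words play here.

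## 2 Problem Formulation

**Regular languages and training data.** Let $\Sigma$ be an alphabet of size $d$. Fix positive numbers $p$ and $(p_a)_{a\in\Sigma}$ with total sum one, and let $\nu$ be the smallest of them. A word from $\rho_0$ is generated step by step: stop with probability $p$, or append $a$ with probability $p_a$. The training distribution $\rho$ is $\rho_0$ conditioned on the word being non-empty. Uniform symbols with $p=1/(d-1)$ give the distribution of Han and Ghoshdastidar. Models are evaluated on non-empty words only.

A language $L$ has label function $\chi:\Sigma^*\to\{\pm1\}$. If $L$ is regular, let $Q$ be the set of the $n$ states of its minimal automaton. Write $qw$ for the state reached from $q$ on $w$, and $y(q)\in\{\pm1\}$ for the label of $q$, so that $\chi(w)=y(q_{\rm in}w)$.

An automaton is *partially ordered* if its only cycles are self-loops. A language is *$\mathcal R$-trivial* if such an automaton recognizes it, or equivalently if its minimal automaton is partially ordered (Brzozowski and Fich, 1980). The class contains all Boolean combinations of occurrence and subsequence languages.

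Two quantities govern the cost of learning. The first measures how often states are visited. Start every run in an auxiliary state $*$, with $*a:=q_{\rm in}a$. A position is a *change* if its symbol changes the state, so position 1 is always a change. Let $t_\ell$ be the $\ell$-th change, when it exists, and let $q_\ell$ be the state entered there. Put $t_0=0$ and $q_0=*$. Let $Q_\ell$ be the set of possible values of $q_\ell$. For a depth $D$, define
$$
\omega=\min\{\mathbb P_\rho(q_\ell=q):\ 0\le \ell<D,\ q\in Q_\ell\}>0 .
$$

The second measures how different the states look. Let $[w]_j$ be the first $j\ge1$ symbols of $w$, or all of $w$ if it is shorter. Define
$$
S_q(s)=\mathbb E_{w\sim\rho_0}\big[y(qw)\,\mathbf 1\{[w]_j=s\}\big],\qquad
\Delta=\min\Big\{1,\ \min_{q\ne q'}\|S_q-S_{q'}\|_\infty\Big\}.
$$
If a word $s$ with $|s|<j$ separates $q$ from $q'$, then $|S_q(s)-S_{q'}(s)|=2\rho_0(s)\ge\nu^j$. In particular, $j=n$ always gives $\Delta>0$.

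**Deep transformer architecture.** The model has $D$ layers of $H$ scalar heads. Layers are numbered from the output. A classification token occupies position $0$, and every position attends to its right.

The embedding is a fixed random $j$-gram embedding of rank two. Let $u_1,\dots,u_H\in\mathbb R^2$ be equally spaced unit vectors. For each word $s$ of length at most $j$, draw $\psi(s)$ independently and uniformly from the unit disk. Entries can be drawn when first needed. Position $r\ge1$ has embedding
$$
z_{r,h}=\sigma\langle u_h,\psi_r\rangle,\qquad \psi_r=\psi([w_{>r}]_j).
$$
Starting from $x^{D+1}=0$, layer $\ell$ computes
$$
\begin{aligned}
v^\ell_{r,h}&=\sum_{g=1}^H P^\ell_{h,w_r}(g)\,\big(z_{r,g}+x^{\ell+1}_{r,g}\big)-z_{r,h}+\beta^\ell_{h,w_r},\\
\gamma^\ell_h(t,r)&=\frac{\exp\big(\operatorname{cap}(\alpha^\ell_{h,w_r})-\mu(r-t)\big)}{1+\sum_{r'>t}\exp\big(\operatorname{cap}(\alpha^\ell_{h,w_{r'}})-\mu(r'-t)\big)},\\
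x^\ell_{t,h}&=\sum_{r>t}\gamma^\ell_h(t,r)\,v^\ell_{r,h}.
\end{aligned}\tag{1}
$$
The output is $f(w)=x^1_{0,1}$. The probability vector $P^\ell_{h,a}$ is a softmax. Its logits are $W^\ell_{h,a}(g)-\mu$ for $g\ne h$, and $0$ for $g=h$. A value is thus the difference between a symbol-dependent mixture of channels and the embedding in the head's own channel, plus a bias.

The attention uses a linear distance bias with slope $\mu\ge1$ (Press et al., 2022), a sink given by the $1$ in the denominator (Xiao et al., 2024), and the soft cap $\operatorname{cap}(\alpha)=A\tanh(\alpha/A)$ (Gemma Team, 2024).

The trainable parameters are the attention weights $\alpha$, the value weights $W$ and the output weights $\beta$. For $D=H=1$, removing the distance bias, sink and cap gives the model of Han and Ghoshdastidar, up to their constant offset. Reversing all words gives the same results for the usual causal mask and the reversed languages.

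**Loss and expressivity.** The risk is $\mathcal L=\mathbb E_\rho[\frac12(f-\chi)^2]$. Its average over a training set of $B$ independent words is $\hat{\mathcal L}$. The following result limits what any training method can achieve.

**Proposition 1 (Fixed size expresses only $\mathcal R$-trivial languages).** *Let $L$ be any language, and fix $D,H,j,\sigma$ and a bound on $\|\beta\|_\infty$. Suppose that for every $N$, some model (1) of this size satisfies $|f-\chi|\le\frac12$ on all words of length at most $N$. Then $L$ is $\mathcal R$-trivial.*

No bound on $\alpha$, $W$, $A$ or $\mu$ is assumed here.

**Training.** We initialize $\alpha=W=\beta=0$ and repeat the simultaneous update
$$
\alpha\leftarrow\alpha-\eta_\alpha\nabla_\alpha\hat{\mathcal L},\qquad
W\leftarrow W-\eta_W\nabla_W\hat{\mathcal L},\qquad
\beta\leftarrow\beta-\eta_\beta\nabla_\beta\hat{\mathcal L}
\tag{2}
$$
for $T$ steps. The three step sizes are constant in time and shared by all layers.

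## 3 Failure of Lazy Training and of Fixed-Length Data

We first give a family that simpler approaches cannot learn. Let $k\ge2$ and $\Sigma=[k]\times\mathbb F_2^2$, with uniform symbols and $p=1/(4k^2)$. Let $b=(b_1,\dots,b_k)$ be one of the $3^k$ tuples of non-trivial characters $b_i:\mathbb F_2^2\to\{\pm1\}$.

The automaton for $L_b$ has states $(i,s)$ with $0\le i\le k$ and $s=\pm1$, and starts at $(0,1)$. The symbol $(i,x)$ sends $(i-1,s)$ to $(i,s\,b_i(x))$. All other transitions are self-loops. The label of $(i,s)$ is $s$. Thus $L_b$ is $\mathcal R$-trivial, with $2k+1$ reachable states. Call a word *complete* if it reaches a state with $i=k$.

**Proposition 2 (Fixed features fail).** *Fix functions $F_0,\dots,F_M$ on words, with $M+1\le3^k/2$. For some $b$, every predictor in their span has risk at least $1/6$ on $L_b$.*

This covers training a linear output over any fixed attention, with no norm constraint. It also covers the linearization of any network with at most $M$ parameters.

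A statistical query algorithm receives expectations of $[-1,1]$-valued functions of a labeled word, up to an adversarial error $\tau$. This includes gradient methods whose clipped gradients are known only to that accuracy.

**Proposition 3 (Long words and indistinguishable states are hard).** *Draw $b$ uniformly, and consider either of the following problems.*

1. *Words are uniform in $\Sigma^{8k^2}$ and labeled by $L_b$.*
2. *Words follow $\rho$, and are accepted when they are complete and lie in $L_b$.*

*An algorithm making $R$ statistical queries of tolerance $\tau\le\frac12$ reaches classification error at most $\frac14$ with probability at most $4(R+1)/(\tau^23^k)$.*

Both proofs use standard orthogonality arguments (Blum et al., 1994). We show next that GD learns every $L_b$ from $\rho$ in polynomial time.

## 4 Learning with Joint Training

**Theorem 1 (GD finds the minimal automaton).** *Let $L$ be any regular language, let $D\ge2$, let $j$ satisfy $\Delta>0$, and let $\varepsilon,\delta\in(0,1)$. One can choose $H,B,T,\sigma,\eta_\beta$ with*
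$$
H,\ B,\ T,\ 1/\sigma,\ 1/\eta_\beta\ \le\ \operatorname{poly}(n,D,1/\nu,1/\omega,1/\Delta,1/\varepsilon,1/\delta)
$$
*so that the following holds. For every $N$ there are $A,\eta_\alpha,\eta_W$ polynomial in these quantities and $N$, and $\mu$ logarithmic in them, such that with probability at least $1-\delta$ over the embedding and the training set, GD has three properties.*

1. ***Uniform accuracy.*** *After $T$ steps, $|f(w)-\chi(w)|\le\varepsilon$ for every word $w$ of length at most $N$ with fewer than $D$ changes.*
2. ***Heads are states.*** *There is an injection $c:Q\cup\{*\}\to[H]$ such that, for all $\ell\le D$, $q\in Q_{\ell-1}$ and $a\in\Sigma$, we have $P^\ell_{c(q),a}(c(qa))\ge1-\varepsilon$ from step $2\ell-1$ to step $T$.*
3. ***Attention lags.*** *For the same $\ell,q,a$, we have $|\alpha^\ell_{c(q),a}|\le\varepsilon$ through step $2\ell-1$. If $qa=q$, this persists through step $T$. If $qa\ne q$, then $\operatorname{cap}(\alpha^\ell_{c(q),a})\ge A-1$ from step $2\ell$ to step $T$.*

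*The hyperparameters depend on $L$ only through an upper bound on $n$ and lower bounds on $\omega$ and $\Delta$.*

The proof is in Appendix A.5. We first describe the mechanism.

**The role of each step.** Suppose the layers before $\ell$ are trained. Backpropagation then reaches layer $\ell$ essentially at one place, namely head $c(q_{\ell-1})$ at position $t_{\ell-1}$. What follows this position is a fresh word from $\rho_0$. For head $h=c(q)$ and symbol $a$, the update of $W(g)$ is therefore close to a positive multiple of
$$
\langle u_g-u_h,\ \bar\psi_{qa}\rangle,\qquad\text{where}\quad \bar\psi_q=\sum_sS_q(s)\psi(s).
$$
The maximizing $g$ depends only on the state $qa$, and we call it $c(qa)$. Equivalent prefixes are thus sent to the same head. This merging keeps the width polynomial even when the automaton has exponentially many paths.

Before this step, the values of layer $\ell$ are almost zero, so its attention receives almost no gradient. After it, the attention update is close to a positive multiple of $\langle u_{c(qa)}-u_{c(q)},\bar\psi_{qa}\rangle$. This is zero on self-loops and positive on every other transition. The head now attends to the next change, which exposes layer $\ell+1$ to the gradient. After $2D$ steps, what remains is a least squares problem in $\beta$.

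**The learnable languages.** Call $L$ *learnable at fixed size* if there are $D,H,j,\sigma,B,T,\eta_\beta$ with the following property. For every $N$, some choice of $\mu,A,\eta_\alpha,\eta_W$ makes GD reach $|f-\chi|\le\frac12$ on all words of length at most $N$, with probability at least $\frac12$. Some dependence on $N$ is needed, because fixed finite scores cannot overcome the distance bias at all lengths.

**Corollary 1 (Characterization).** *For every choice of $p$ and $(p_a)$, a language is learnable at fixed size if and only if it is $\mathcal R$-trivial. In that case, depth $n+1$ suffices.*

So GD learns, in this model, every language expressible by the fixed-precision transformers of Li and Cotterell (2025).

**Polynomial-time cases.** Proposition 3(2) shows that statistical query learners cannot dispense with an assumption such as distinguishability. For many languages the assumption holds with $1/\Delta$ polynomial.

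**Corollary 2 (Efficient learning).** *Let the symbols be uniform and $d\ge2$.*

1. *For $L=\Sigma^*a_1\Sigma^*\cdots a_k\Sigma^*$ and $p=1/(kd+1)$, take $j=1$ and $D=k+2$. Then Theorem 1 covers all words of length at most $N$, with $H,B,T\le\operatorname{poly}(k,d,1/\varepsilon,1/\delta)$.*
2. *The same conclusion holds for every $L_b$ under the distribution $\rho$ of Section 3, with $j=2$.*
3. *Fix any transition table on $n$ states, $p\le\frac12$ and $\delta'\in(0,1)$. For all but a $\delta'$ fraction of the accepting sets, $j=\lceil\log_2(n^2/\delta')\rceil$ gives $\Delta\ge p\,(\delta'/n^2)^{\log_2(2d)}$.*

Over a fixed alphabet, the third statement makes the cost polynomial in $n$, $D$, $1/p$ and $1/\omega$ for most accepting sets. It rests on a classical bound on separating words (Trakhtenbrot and Barzdin, 1973; Freund et al., 1997).

## 5 Discussions

We have shown that joint GD on accept/reject labels recovers the states and transitions of a minimal automaton, and that learnability equals expressivity for the model (1). Variable length is essential. The languages $L_b$ are learned in polynomial time from geometric lengths, but are hard for statistical queries at the fixed length $8k^2$.

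**Realistic transformers.** The characterization is for the reduced model (1), and we report no experiments. Scores depend only on the key symbol and the distance. The proof uses the rank-two $j$-gram embedding, the form of the value map, and large step sizes for $\alpha$ and $W$. Standard transformers behave less cleanly: DuSell et al. (2026) find that they learn some, but not all, $\mathcal R$-trivial languages, and also some other star-free ones. An analysis with dense query and key matrices and small steps remains open.

**Sharper complexity.** Our polynomials have large degree, and for the occurrence language the sample bound is weaker than that of Han and Ghoshdastidar. The parameter $\omega$ can also be exponentially small. We do not know whether joint GD can avoid this dependence when only small average risk is required.

**Beyond $\mathcal R$-trivial languages.** By Proposition 1, learning all star-free languages at fixed size and with bounded output weights requires a richer architecture. Scores that depend on the outputs of other layers are a natural candidate.

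## References

- E. Abbe, E. Cornacchia, A. Lotfi (2023). Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*.
- E. Abbe, C. Sandon (2020). On the universality of deep learning. *NeurIPS*.
- D. Angluin, J. Aspnes, S. Eisenstat, A. Kontorovich (2013). On the learnability of shuffle ideals. *JMLR*.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- J. Brzozowski, F. Fich (1980). Languages of $\mathcal R$-trivial monoids. *JCSS*.
- Y. Cheng (2026). Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.
- A. Clark, F. Thollard (2004). PAC-learnability of probabilistic deterministic finite state automata. *JMLR*.
- Y. Dong, J.-B. Cordonnier, A. Loukas (2021). Attention is not all you need. *ICML*.
- B. DuSell et al. (2026). Benchmarking neural networks on formal language classes. arXiv:2612.00199.
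- Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie (1997). Efficient learning of typical finite automata from random walks. *Information and Computation*.
- Gemma Team (2024). Gemma 2: Improving open language models at a practical size. arXiv:2408.00118.
- C. L. Giles et al. (1992). Learning and extracting finite state automata with second-order recurrent neural networks. *Neural Computation*.
- Y. Han, D. Ghoshdastidar (2026). Training dynamics of transformers on unbounded inputs: Attention learning can lag output layer learning. arXiv:2610.20337.
- R. Huang, Y. Liang, J. Yang (2025). How transformers learn regular language recognition. *ICML*.
- Y. Huang, Z. Wen, A. Singh, Y. Chi, Y. Chen (2025). Transformers provably learn chain-of-thought reasoning with length generalization. *NeurIPS*.
- J. Kim, T. Suzuki (2025). Transformers provably solve parity efficiently with chain of thought. *ICLR*.
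- J. Li, R. Cotterell (2025). Characterizing the expressivity of transformer language models. arXiv:2505.23623.
- H. Papazov, F. D'Angelo, N. Flammarion (2026). Differentiable exact learning. arXiv:2611.21486.
- O. Press, N. Smith, M. Lewis (2022). Train short, test long. *ICLR*.
- B. Trakhtenbrot, Y. Barzdin (1973). *Finite Automata: Behavior and Synthesis*. North-Holland.
- L. van Rossem, A. Saxe (2025). Algorithm development in neural networks: Insights from the streaming parity task. *ICML*.
- Z. Wang, E. Nichani, A. Bietti, A. Damian, D. Hsu, J. D. Lee, D. Wu (2025). Learning compositional functions with transformers from easy-to-hard data. *COLT*.
- G. Xiao et al. (2024). Efficient streaming language models with attention sinks. *ICLR*.
- A. Yang, D. Chiang, D. Angluin (2024). Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*.
- A. Yang et al. (2026). Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433.
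- H. Yang, B. Kailkhura, Z. Wang, Y. Liang (2024). Training dynamics of transformers to recognize word co-occurrence via gradient flow analysis. *NeurIPS*.

## A Proofs for the main results

### A.1 Notations and Preliminaries

Write $\theta=\exp(-\mu)$, and $\hat{\mathbb E}$ for the average over the training set. A *slot* is a triple $e=(\ell,h,a)$. It carries the parameters $\alpha_e$, $W_e$, $\beta_e$ and the vector $P_e$.

We expand the network over paths, in the spirit of Dong et al. (2021). Given $w$, a random *walk* enters layer 1 at $(t,h)=(0,1)$. From $(t,h)$ in layer $\ell$, it picks $r$ with probability $\gamma^\ell_h(t,r)$ and halts with the remaining probability. If it picks $r$, it *takes* the slot $e=(\ell,h,w_r)$. It then draws $g\sim P_e$, collects $\beta_e+z_{r,g}-z_{r,h}$, and enters layer $\ell+1$ at $(r,g)$. It always halts after layer $D$.

By (1), $f(w)$ is the expected total collected. Hence
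$$
|f|,\ |x^\ell_{t,h}|,\ |v^\ell_{r,h}|\ \le\ D(\|\beta\|_\infty+2\sigma).\tag{3}
$$

Let $M^\ell(t,h)$ be the probability of entering layer $\ell$ at $(t,h)$. It equals $\partial f/\partial x^\ell_{t,h}$. For $e=(\ell,h,a)$, put
$$
\mathcal S_e[F]=\sum_{t<r,\ w_r=a}M^\ell(t,h)\,\gamma^\ell_h(t,r)\,F(t,r).
$$
Then $\Phi_e=\mathcal S_e[1]$ is the probability of taking $e$. With $X=z+x^{\ell+1}$ and $g\ne h$, the chain rule gives
$$
\begin{aligned}
\frac{\partial f}{\partial\beta_e}&=\Phi_e,\qquad
\frac{\partial f}{\partial\alpha_e}=\operatorname{cap}'(\alpha_e)\,\mathcal S_e\big[v^\ell_{r,h}-x^\ell_{t,h}\big],\\
\frac{\partial f}{\partial W_e(g)}&=P_e(g)\,\mathcal S_e\Big[X_{r,g}-\sum_{g'}P_e(g')X_{r,g'}\Big].
\end{aligned}\tag{4}
$$
The last derivative is at most $2\|X\|_\infty\Phi_eP_e(g)(1-P_e(g))$ in absolute value.

### A.2 Proof of Proposition 1

Call $F:\Sigma^*\to\mathbb R$ *ordered* if it is computed by a partially ordered automaton with real labels. Let $\mathcal F$ be the set of uniform limits of ordered functions. It has three properties.

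- It is closed under sums, products and uniform limits, because products of partially ordered automata are partially ordered.
- It contains every function of the set of symbols present, and every function of a prefix of bounded length.
- It is closed under precomposition with deleting the first symbol, and with deleting everything before the first symbol from a set $C\subseteq\Sigma$. Each operation adds one new initial state to the automaton.

Take the models for $N=1,2,\dots$. In each head, write $s_a$ for the capped score of $a$. Regard the sink as an extra symbol at distance 0, with score 0 and value 0.

Pass to a subsequence along which $\psi$, $P$ and $\beta$ converge. By a diagonal argument, we may also assume that $(s_a-s_b)/\mu$ and $s_a-s_b-\mu i$ converge in $[-\infty,\infty]$, for all heads, symbols $a,b$ and integers $i$. All ratios of attention weights then converge, so the weights and activations converge on each word.

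The limit of $x^\ell_{t,h}$ is a function of $w_{>t}$. We show by downward induction on $\ell$ that it lies in $\mathcal F$. This is clear for $\ell=D+1$. Assume it for $\ell+1$. By the three properties, the limit of $v^\ell_{r,h}$ lies in $\mathcal F$ as a function of $w_{\ge r}$.

Put $a\preceq b$ if $\lim(s_a-s_b)/\mu<+\infty$. This is a total preorder. Let $c_0$ exceed the absolute values of all the finite limits of $(s_a-s_b)/\mu$. Given a suffix, let $C$ be the highest equivalence class present, counting the sink, and let $r$ be its first position. Positions in lower classes have limiting weight zero. Since $\mu\ge1$, a position $r+i$ in class $C$ has limiting weight at most $\exp(c_0-i)$ for $i\ge c_0$.

Restricting the weights to positions $r,\dots,r+J$ and renormalizing therefore changes the output by $O(\exp(-J))$, uniformly over suffixes. Given $C$, the restricted weights depend only on the symbols in this window. The class $C$ depends only on the set of symbols present. So the restricted output lies in $\mathcal F$ by the three properties. Letting $J\to\infty$ completes the induction.

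The limiting $f$ thus lies in $\mathcal F$ and satisfies $\chi f\ge\frac12$ on all non-empty words. An ordered function within $\frac14$ of $f$ has the sign of $\chi$ there. A new initial state corrects the label of the empty word. Hence $L$ is $\mathcal R$-trivial. ∎

### A.3 Proof of Proposition 2

Let $C$ be the event that the word is complete. Under $\rho_0$, a word stops while waiting at a given stage with probability at most $pk/(1-p)\le4/(15k)$. Hence $\rho(C)\ge\rho_0(C)\ge\frac23$.

The event $C$ and the positions of the $k$ advancing symbols depend only on the first coordinates of the symbols. Given these, the second coordinates $x_1,\dots,x_k$ of the advancing symbols are independent and uniform. So the $3^k$ labels $\chi_b=\prod_ib_i(x_i)$ are orthonormal conditionally on $C$.

By Bessel's inequality, their squared projections on a space of dimension at most $M+1$ sum to at most $M+1$. Some $\chi_b$ therefore has squared distance at least $\frac12$ from the span. The risk is then at least $\frac12\cdot\frac23\cdot\frac12=\frac16$. ∎

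### A.4 Proof of Proposition 3

In both problems, the labels are orthonormal conditionally on $C$. In the first, a Chernoff bound gives
$$
\mathbb P(C^c)=\mathbb P\big(\mathrm{Bin}(8k^2,1/k)<k\big)\le\exp(-3k).
$$
We may assume $\tau>2\cdot3^{-k/2}\ge4\exp(-3k)$, since otherwise the claim is trivial.

Write a query as $g_0(w)+y\,g_1(w)$ with $|g_1|\le1$. Answer it with $\mathbb E[g_0]-\mathbb E[g_1\mathbf 1_{C^c}]$, which does not depend on $b$. This answer is valid unless $|\mathbb E[\chi_bg_1\mid C]|>\tau/2$. By Bessel's inequality, that happens for at most $4/\tau^2$ targets.

Fix the algorithm's randomness and give it these answers. Its output does not depend on $b$. Since $\mathbb P(C)\ge\frac23$, error at most $\frac14$ forces correlation at least $\frac14$ with $\chi_b$ given $C$. This holds for at most $16\le4/\tau^2$ targets. Summing over the $R$ queries and the output proves the bound. ∎

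### A.5 Proof of Theorem 1

**Hyperparameters.** Set $Z=Dnd$, $\lambda=\omega\nu^2/8$, and
$$
H=\Big\lceil\frac{54n^2}{\delta\nu\Delta}\Big\rceil,\quad
\kappa=\frac{\nu\delta^2}{18n^2H^2},\quad
\xi=\frac{\varepsilon\kappa\lambda}{7Z},\quad
\sigma=\frac{\xi}{4D},\quad
\eta_\beta=\frac{\xi}{8D^2},
$$
$$
B=\Big\lceil\frac{32}{\xi^2}\ln\frac{24Z^2}{\delta}\Big\rceil,\qquad
T=2D+\Big\lceil\frac{\ln(\lambda/\xi)}{\eta_\beta\lambda}\Big\rceil .
$$
These obey the stated bounds because $d\le1/\nu$. Enlarging $N$ only strengthens the claim, so assume $N\ge\nu^{-1}\ln(3B/\delta)$. Set
$$
A=\mu(N+2),\qquad K=\frac{6A\mu}{\sigma\xi},\qquad \eta_\alpha=\frac K\theta,\qquad \eta_W=\frac K{\theta^2}.
$$

We write $\tilde O(\theta^m)$ for a quantity bounded by $\theta^m$ times a fixed polynomial in $Z,H,T,N,1/\xi,\mu$. These bounds are uniform over slots, steps up to $T$, and words of length at most $N$. Only finitely many such polynomials occur. We take $\mu=C_0\ln(ZHTN/\xi)$, with the absolute constant $C_0$ large enough that every $\tilde O(\theta)$ term below is at most $\xi/2$.

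**The embedding separates the states.** Let $c(q)=\arg\max_g\langle u_g,\bar\psi_q\rangle$ for $q\in Q$, and let $c(*)=1$.

**Lemma 1.** *With probability at least $1-\delta/3$, the map $c$ is injective, and $\langle u_{c(q)}-u_g,\bar\psi_q\rangle\ge\kappa$ for all $q\in Q$ and $g\ne c(q)$.*

*Proof.* The vectors $u_g$ divide the plane into $H$ equal sectors, and $c(q)$ is the sector of $\bar\psi_q$. We have $\|\bar\psi_q\|\le1$. The empty word $\varnothing$ has coefficient $S_q(\varnothing)=p\,y(q)$. So, given all other entries of $\psi$, the vector $\bar\psi_q$ is uniform on a disk of radius $p$. Unconditionally, its direction is uniform by rotation invariance.

Let $\zeta=\delta/(12n)$. Except with probability $n(\zeta^2+\zeta+1/H)$, every $\bar\psi_q$ has norm at least $\zeta p$, makes an angle at least $\zeta\pi/H$ with every sector boundary, and avoids sector 1. For $g\ne c(q)$, this gives
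$$
\langle u_{c(q)}-u_g,\bar\psi_q\rangle
\ge\zeta p\Big(\cos\frac{(1-\zeta)\pi}H-\cos\frac{(1+\zeta)\pi}H\Big)
=2\zeta p\sin\frac\pi H\sin\frac{\zeta\pi}H\ge\frac{8\zeta^2p}{H^2}\ge\kappa .
$$

Now take $q\ne q'$ and put $Y=\bar\psi_{q'}-y(q)y(q')\bar\psi_q$. This vector does not depend on $\psi(\varnothing)$. Suppose $c(q)=c(q')$.

- If $y(q)\ne y(q')$, then $Y$ lies in the common sector. So $\bar\psi_q$ is within $2\pi/H$ of the line $\mathbb RY$.
- If $y(q)=y(q')$, then $|\det(\bar\psi_q,Y)|=|\det(\bar\psi_q,\bar\psi_{q'})|\le2\pi/H$. So $\bar\psi_q$ is within $2\pi/(H\|Y\|)$ of that line. Some $\psi(s)$ has a coefficient of size at least $\Delta$ in $Y$. Hence $\mathbb P(\|Y\|\le x)\le x^2/\Delta^2$, and $\mathbb E[1/\|Y\|]\le2/\Delta$.

A strip of half-width $x$ covers at most a fraction $4x/(\pi p)$ of a disk of radius $p$. In both cases, $\mathbb P(c(q)=c(q'))\le16/(Hp\Delta)$. The total failure probability is at most $2n\zeta+9n^2/(H\nu\Delta)\le\delta/3$. ∎

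Fix such an embedding. Call a slot *used* if it has the form $(\ell,c(q),a)$ with $q\in Q_{\ell-1}$. A used slot is an *edge* if $qa\ne q$, and a *loop* otherwise. There are at most $Z$ used slots.

**Population quantities.** For a used slot $e=(\ell,c(q),a)$, let $I_e(w)$ indicate that $q_{\ell-1}=q$ and that position $t_{\ell-1}+1$ carries $a$. Given this event, the rest of the word follows $\rho_0$. Therefore
$$
\mathbb E\big[\chi\,I_e\,\psi_{t_{\ell-1}+1}\big]=\mathbb P(I_e=1)\,\bar\psi_{qa},\qquad \mathbb P(I_e=1)\ge\omega\nu.\tag{5}
$$

Let $\phi(w)$ be the 0/1 vector, indexed by edges, that marks $(\ell,c(q_{\ell-1}),w_{t_\ell})$ for each change $\ell\le D$ of $w$. Put $\Gamma=\mathbb E[\phi\phi^\top]$.

Define $y_0(*)=0$, $y_\ell=y$ for $0<\ell<D$, and $y_D(q)=\mathbb E_{\rho_0}[y(qw)]$. On the edge $e=(\ell,c(q),a)$, set $\beta^\star_e=y_\ell(qa)-y_{\ell-1}(q)$.

**Lemma 2.** *We have $\langle\beta^\star,\phi(w)\rangle=\chi(w)$ whenever $w$ has fewer than $D$ changes. Moreover, $\mathbb E[(\chi-\langle\beta^\star,\phi\rangle)\phi]=0$ and $\Gamma\succeq2\lambda I$.*

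*Proof.* Let $J$ be the number of changes, capped at $D$. The sum $\langle\beta^\star,\phi\rangle$ telescopes to $y_J(q_J)$. If $J<D$, this is $\chi$. If $J=D$, it is the conditional mean of $\chi$ given the prefix up to $t_D$, and that prefix determines $\phi$. This proves the first two claims.

For a vector $b$, let $b_{\le\ell}$ be its sum over the first $\ell$ edges of the run. After any change, the word stops with probability $p$. Hence
$$
b^\top\Gamma b\ge p\sum_\ell\mathbb E\big[b_{\le\ell}^2\mathbf 1_{J\ge\ell}\big]
\ge\frac p4\sum_\ell\mathbb E\big[(b_{\le\ell}-b_{\le\ell-1})^2\mathbf 1_{J\ge\ell}\big]
=\frac p4\sum_e\mathbb P(\phi_e=1)\,b_e^2 .
$$
Every edge has probability at least $\omega\nu$, and $p\ge\nu$. ∎

**The training set.** Consider the coordinates of $\chi I_e\psi_{t_{\ell-1}+1}$, of $\phi\phi^\top$, and of $(\chi-\langle\beta^\star,\phi\rangle)\phi$. These are at most $4Z^2$ variables bounded by 2, and none depends on the trained weights.

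By Hoeffding's inequality, all their empirical means are within $\xi/2$ of their expectations, except with probability $8Z^2\exp(-B\xi^2/32)\le\delta/3$. All training words have length at most $N$, except with probability $B(1-p)^N\le\delta/3$. We assume both events. The rest of the proof is deterministic.

**The invariant.** Time $i$ means after $i$ steps. At time $i$, call a used slot of layer $\ell$ *locked* if $i\ge2\ell-1$. Call an edge of layer $\ell$ *open* if $i\ge2\ell$, and call every slot that is not open *closed*. The *front* is layer $\lfloor i/2\rfloor+1$. For $i\ge2D$, all layers lie before the front. We prove the following for every $i\le T$.

- **(a)** In a locked slot $(\ell,c(q),a)$, the logit of $c(qa)$ exceeds all others by at least $4\mu$. In every other slot, $\|W_e\|_\infty\le1$.
- **(b)** Open slots have $\alpha_e\ge2A\mu$. Closed slots have $|\alpha_e|\le1$.
- **(c)** $\|\beta\|_\infty\le5Z$.

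This holds at time 0. Assume that it holds at times $0,\dots,i$. By (3), all activations and residuals are then $\tilde O(1)$.

**Lemma 3 (The walk follows the run).** *Let $|w|\le N$. With probability $1-\tilde O(\theta)$, the walk at time $i$ moves to $(t_\ell,c(q_\ell))$ for each change $\ell\le\min(\lfloor i/2\rfloor,D)$ of $w$, and then halts.*

*Proof.* The closed slots of a head have total unnormalized attention weight $O(\theta)$, while the sink has weight 1. So if no symbol of an open slot lies ahead, the walk halts with probability $1-O(\theta)$.

An open slot has score between $A\tanh(2\mu)\ge A-1$ and $A$. The first such symbol ahead therefore has weight at least $\exp(A-1)\theta^N\ge1/\theta$. All later ones together have $O(\theta)$ times its weight. So it is picked with probability $1-O(\theta)$.

From $(t_{\ell-1},c(q_{\ell-1}))$ in a layer $\ell$ before the front, this first symbol is at $t_\ell$. By (a), the next head is $c(q_\ell)$ with probability at least $1-H\theta^4$. A union bound over the layers finishes the proof. ∎

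**Lemma 4 (Almost all weights stay put).** *Step $i+1$ changes $\beta_e$ by $\tilde O(\theta)$ for every closed slot. It changes every $\alpha_e$ and $W_e$ by $\tilde O(\theta)$, with two exceptions in the front layer $\ell$: the $W_e$ of used slots when $i=2\ell-2$, and the $\alpha_e$ of edges when $i=2\ell-1$.*

*Proof.* A closed slot has $\Phi_e=O(\theta)$, which gives the first claim. Summing over the earlier steps gives $\beta_e=\tilde O(\theta)$ for closed slots. It remains to show that the derivatives in (4) are $\tilde O(\theta^2)$ for $\alpha_e$ and $\tilde O(\theta^3)$ for $W_e$. There are three cases.

*Saturated weights.* An open slot has $\operatorname{cap}'(\alpha_e)\le4\exp(-2\alpha_e/A)\le4\theta^4$. A locked slot has $P_e(g)(1-P_e(g))\le H\theta^4$ for all $g$. This settles $\alpha_e$ for open slots and $W_e$ for locked ones.

*Slots that are unused or lie beyond the front.* By Lemma 3, the walk enters the slot's head in that layer with probability $\tilde O(\theta)$. The slot is closed, so $\Phi_e=\tilde O(\theta^2)$. Also $P_e(g)=O(\theta)$ for $g\ne h$. This settles both weights.

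*The remaining weights.* Apart from the two exceptions, what remains is $\alpha_e$ for $e=(\ell,h,a)$ with $h=c(q)$, where $e$ is a loop up to the front or an unlocked edge in the front. In these cases $P_e(h)=1-\tilde O(\theta)$. So $v^\ell_{r,h}=x^{\ell+1}_{r,h}+\tilde O(\theta)$ whenever $w_r=a$.

Fix $t$ in the sum $\mathcal S_e$. If a symbol of an open slot of this head occurs after $t$, the softmax denominator is at least $1/\theta$. Then $e$ receives attention $O(\theta^2)$, as required.

Otherwise $x^\ell_{t,h}=\tilde O(\theta)$. We claim that $x^{\ell+1}_{r,h}=\tilde O(\theta)$ for all $r>t$ as well. If $\ell$ is the front, layer $\ell+1$ has no open slot. If $\ell$ lies before the front, every symbol after $t$ is a self-loop of $q$. Since $c$ is injective, no such symbol forms an edge with head $h$ in any layer. This proves the claim. Hence $v^\ell_{r,h}-x^\ell_{t,h}=\tilde O(\theta)$, and it is multiplied by attention $O(\theta)$. ∎

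Lemma 4 uses only (a)–(c), so its bounds do not compound over time. Summed over at most $T$ steps, all non-exceptional changes total $\tilde O(\theta)$. In particular, closed slots have $\alpha_e=\tilde O(\theta)$, and unlocked slots have $W_e=\tilde O(\theta)$.

**The signal at the front.** Let $i<2D$. As long as $|f|\le1$, each step changes each $\beta_e$ by at most $2\eta_\beta$. By induction and (3), up to time $2D$ we have
$$
\|\beta\|_\infty\le4D\eta_\beta=\frac{\xi}{2D},\qquad |f|\le\xi.\tag{6}
$$

Let $e=(\ell,h,a)$ be a used slot in the front, with $h=c(q)$. All scores in this layer are $\tilde O(\theta)$. So the next position receives attention $\theta+\tilde O(\theta^2)$, and all later positions together receive $\tilde O(\theta^2)$. With Lemma 3, this gives, for any $F=\tilde O(1)$,
$$
\mathcal S_e[F]=\theta\,I_e\,F(t_{\ell-1},t_{\ell-1}+1)+\tilde O(\theta^2).\tag{7}
$$
Layers $\ell$ and $\ell+1$ have no open slots, so $x^\ell$ and $x^{\ell+1}$ are $\tilde O(\theta)$.

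Put $G_e=\hat{\mathbb E}[(\chi-f)I_e\psi_{t_{\ell-1}+1}]$, using the current $f$. By (6) and the event on the training set, $G_e$ is within $2\xi$ of the vector in (5). Lemma 1 now gives
$$
\langle u_{c(qa)}-u_g,G_e\rangle\ge\omega\nu\kappa-4\xi\ge\xi\qquad\text{for all }g\ne c(qa).\tag{8}
$$

**The value step, $i=2\ell-2$.** Here $P_e(g)=\theta(1+\tilde O(\theta))$ for $g\ne h$. By (4) and (7),
$$
-\frac{\partial\hat{\mathcal L}}{\partial W_e(g)}=\theta^2\sigma\langle u_g-u_h,G_e\rangle+\tilde O(\theta^3).
$$
After the step, the logit of every $g$, including $g=h$, equals
$$
K\sigma\langle u_g-u_h,G_e\rangle-\mu\mathbf 1\{g\ne h\}+\tilde O(\theta).
$$
By (8), the logit of $c(qa)$ leads by at least $6A\mu-\mu-1\ge4\mu+1$. Later changes total $\tilde O(\theta)$, so (a) is maintained.

**The attention step, $i=2\ell-1$.** Let $e$ be an edge. It is now locked, so $v^\ell_{r,h}=\sigma\langle u_{c(qa)}-u_h,\psi_r\rangle+\tilde O(\theta)$ when $w_r=a$. Also $\operatorname{cap}'(\alpha_e)=1-\tilde O(\theta)$. By (4) and (7),
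$$
-\frac{\partial\hat{\mathcal L}}{\partial\alpha_e}=\theta\sigma\langle u_{c(qa)}-u_h,G_e\rangle+\tilde O(\theta^2).
$$
Since $c(qa)\ne h$, (8) gives $\alpha_e\ge6A\mu-1$ after the step. Later changes total $\tilde O(\theta)$, so (b) is maintained.

**The output weights.** Up to time $2D$, (c) follows from (6). Let $i\ge2D$, and let $b_i$ be the restriction of $\beta$ to the edges minus $\beta^\star$. By Lemma 3, for $|w|\le N$ we have $\Phi_e=\phi_e+\tilde O(\theta)$ on edges, and
$$
\big|f(w)-\langle\beta^\star+b_i,\phi(w)\rangle\big|\le2\sigma D+\tilde O(\theta)\le\xi.\tag{9}
$$

Let $\hat\Gamma=\hat{\mathbb E}[\phi\phi^\top]$. By Lemma 2 and the event on the training set, the gradient on the edges equals $\hat\Gamma b_i$ plus a vector with entries at most $3\xi$ in size. Since $\|\hat\Gamma-\Gamma\|\le Z\xi\le\lambda$ and $\|\phi\|^2\le D$, we have $\lambda I\preceq\hat\Gamma\preceq DI$. Hence
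$$
\|b_{i+1}\|\le(1-\eta_\beta\lambda)\|b_i\|+3\eta_\beta\xi\sqrt Z .
$$
By (6), $\|b_{2D}\|\le3\sqrt Z$. As $\xi\le\lambda$, this bound persists. It gives (c) on edges, and all other slots have $\beta_e=\tilde O(\theta)$. The induction is complete.

**Conclusion.** The recursion and the choice of $T$ give $\|b_T\|\le6\sqrt Z\,\xi/\lambda$. Let $|w|\le N$ have fewer than $D$ changes. By (9) and Lemma 2,
$$
|f(w)-\chi(w)|\le\xi+\sqrt D\,\|b_T\|\le\frac{7Z\xi}\lambda\le\varepsilon .
$$
This is the first property. The second follows from (a). The third follows from (b) and the bound $\alpha_e=\tilde O(\theta)$ on closed slots. ∎

### A.6 Proof of Corollary 1

If $L$ is $\mathcal R$-trivial, every word has at most $n$ changes. Apply Theorem 1 with $D=n+1$, $j=n$ and $\varepsilon=\delta=\frac12$.

Conversely, let $L$ be learnable at fixed size. By (3) and (4), one step increases $\|\beta\|_\infty$ by at most $\eta_\beta(1+D\|\beta\|_\infty+2D\sigma)$. After $T$ steps, $\|\beta\|_\infty$ is therefore bounded independently of $N$. Proposition 1 applies. ∎

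### A.7 Proof of Corollary 2

**Subsequences.** The states $0,\dots,k$ count the matched symbols, so every word has at most $k+1$ changes. We have $\nu=1/(kd+1)$. Each awaited symbol arrives before the word stops with probability $x=k/(k+1)$, and $x^k\ge\frac13$. The first symbol equals $a_1$ with probability $1/d$ and differs from it with at least that probability. Hence $\omega\ge1/(3d)$.

For state $i$, the $d+1$ entries of $S_i$ sum to $2x^{k-i}-1$. These sums differ by at least $2/(3(k+1))$ for distinct states. So $\Delta\ge2/(3(k+1)(d+1))$.

**The languages $L_b$.** Every word has at most $k+1$ changes, and $\nu=1/(4k^2)$. The first symbol advances with probability $1/k$ and fails to advance with at least that probability. The later stages are completed with probability at least $\frac23$, and the sign after any stage is uniform. Hence $\omega\ge1/(3k)$.

States of opposite sign are separated by the empty word. For $i<i'$, the states $(i,s)$ and $(i',s)$ are separated by a symbol $(i+1,x)$ with $b_{i+1}(x)=-1$. So $j=2$ gives $\Delta\ge\nu^2$.

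**Most accepting sets.** Label the states by independent fair signs, and fix $q\ne q'$. Let $\sim_i$ be the equivalence relation generated by the pairs $(qs,q's)$ with $|s|\le i$. The two states agree on all words shorter than $j$ exactly when the labels are constant on the classes of $\sim_{j-1}$.

If $\sim_{i+1}$ equals $\sim_i$, then $\sim_i$ is preserved by every symbol, and the sequence is constant from $i$ on. If this happens for some $i\le j-1$, agreement on words shorter than $j$ implies that $q$ and $q'$ are equivalent. Otherwise $\sim_{j-1}$ has at most $n-j$ classes, and agreement has probability at most $2^{-j}$.

By a union bound, with probability at least $1-\delta'$ all inequivalent states are separated by words shorter than $j$. Since $p_a\ge1/(2d)$, this gives $\Delta\ge p(2d)^{-(j-1)}\ge p\,(\delta'/n^2)^{\log_2(2d)}$. ∎
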